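\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\DF}{\mathrm{DF}}
\newcommand{\MIA}{\mathrm{MIA}}

\begin{document}
\title{Diversity Backpressure Routing with Destination Echo Achieves the Decode-and-Forward Capacity of Single-Destination Interference-Free Fading Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the throughput of a multi-hop network with one destination, in which relays store signals that they cannot yet decode and no transmitter knows its current channel. The links do not interfere, the power is limited in each timeslot, and the fading is i.i.d.\ across timeslots. The topology and the fading law are arbitrary. We let the destination \emph{echo} the data it has received over a reliable broadcast channel. If the echo rate is at least the total input rate, we prove that decode-and-forward codes can support the traffic if and only if every node set $S$ that excludes the destination generates at most $\sum_{n\in S}\E\{\max_{k\notin S}R_{nk}\}$, where $R_{nk}$ is the instantaneous capacity of link $(n,k)$. The converse permits coding across packets and advance knowledge of all channels. The region is achieved by DIVBAR-E, a distributed backpressure algorithm whose decisions, once a few constants are tuned, use only local backlogs and a short report after each transmission. If the receivers of each transmitter are physically degraded, the same condition gives the Shannon capacity. The cut region contains the region of every routing policy with mutual information accumulation. In networks of $N$ nodes it can be larger by a factor of order $\log N$ under Rayleigh fading, and of order $N$ under a specially constructed fading law. We also give Rayleigh networks in which a decode-and-forward code that reaches the cut bound must echo a fraction $1-o(1)$ of what it delivers.
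\end{abstract}

\section{Introduction}

Many wireless multi-hop networks, such as sensor fields and the relay tier of a cellular uplink, exist to carry data to one gateway. Their links fade, and a node usually has to transmit before it knows which neighbor will hear it best, or how well. How much such a network can deliver, and how its nodes should operate, are basic questions in both network control and information theory.

When the link rates are known before each transmission, the \emph{Backpressure} algorithm is throughput optimal among routing policies \cite{TE,NMR}. The \emph{Diversity Backpressure} (DIVBAR) algorithm \cite{NU} copes with not knowing who will hear: a node broadcasts first, and then chooses a forwarder among the neighbors that decoded. \emph{Mutual information accumulation} (MIA) copes with not knowing how well: a receiver keeps an undecodable signal and combines it with later ones. Refs.~\cite{Draper,UN,Yang} study routing and scheduling with MIA over links of fixed rate. Feng and Molisch \cite{FM} combined the two techniques for fading links. They found the capacity region and an optimal algorithm when partial information is erased as soon as some neighbor decodes. When it is kept until delivery, they showed that their algorithm DIVBAR-MIA does no worse, and left the optimum open. In all of these schemes, a stored signal helps only a node that later collects the rest of the same packet.

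Information theory asks for the limit over all schemes. For arbitrary topologies without interference, the cut-set bound is known to be tight for deterministic \cite{RK} and erasure \cite{Dana,SH} broadcast channels. For Gaussian channels, the general results that we know are approximations, with either an additive gap that grows with the network \cite{ADT,NNC,DDF} or a loss in power \cite{KV}. Some gap is unavoidable. Kang and Ulukus \cite{KU} consider a binary source node heard perfectly by one relay and through a binary symmetric channel of capacity $1/2$ by another, each relay having a link of rate $1/2$ to the destination. They prove that the cut-set bound, which is $1$, cannot be reached. Feedback makes the bound tight for the three-node relay channel \cite{CEG}. For general Gaussian networks, its value has been studied up to additive gaps \cite{CFO}.

This paper starts from a detail of DIVBAR-MIA. When a packet is delivered, the network learns of it and deletes the partial information. We let the destination announce the \emph{content} of the packet, and we encode several packets together. A stored signal then becomes decodable when the \emph{other} packets in it have been delivered. In the example above, the source encodes two packets, each of rate just below $1/2$, into one codeword. The first relay forwards one of them, and the destination echoes it. The second relay now faces a code of rate below $1/2$, so it decodes and forwards the other packet. The cut-set bound is reached.

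In a general network with unknown fading, this creates a difficulty. A packet waits for other packets, which may themselves be waiting further downstream, so the waiting can grow without bound. We resolve it by giving each piece of data a permanent \emph{rank}, and by composing codewords so that a piece waits only for pieces of lower rank. Each rank then sees an erasure network with the right cut values, and stability follows by induction on the rank.

Several ingredients are borrowed. That known messages lower the rate which a broadcast receiver must decode is the principle of Refs.~\cite{Tuncel,KS}. Deciding after a transmission which bits it has carried is the idea of backtrack retransmission on a single link \cite{Pop}; see also Ref.~\cite{Jabi}. The erasure network that appears is the layered model of Ref.~\cite{TY}, where it approximates the Gaussian channel. Last-in-first-out backpressure was studied in Ref.~\cite{LIFO}, and bounding hop counts by decreasing buffer heights goes back to Ref.~\cite{Slide}.

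The contributions of this paper are as follows:
\begin{itemize}
\item For an echo rate that covers the total input rate, we determine the capacity region of all decode-and-forward codes (Theorem~\ref{thm:cap}). Advance channel knowledge does not enlarge it. With physically degraded receivers it is the Shannon capacity region, and the same holds for discrete memoryless channels (Corollary~\ref{cor:dm}).
\item We give a distributed algorithm, DIVBAR-E, that can be tuned to make any point strictly inside this region strongly stable (Theorem~\ref{thm:alg}).
\item For a single source, we show that the largest gain of the echo over decode-and-forward codes without echo has order exactly $\log N$, and that the condition on the echo rate is asymptotically necessary in the worst case (Theorem~\ref{thm:echo}). The gain over MIA routing can be linear in $N$ (Theorem~\ref{thm:mia}).
\end{itemize}

These results need a single destination that all nodes can hear reliably, such as a base station whose downlink is at least as fast as its uplink. Ref.~\cite{FM} needs no such channel and allows several destinations. Our backlog bounds are exponential in the number of ranks, so they establish throughput and not small delay.

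Section~\ref{sec:model} presents the model. Section~\ref{sec:region} states the capacity region and compares it with the regions without echo. Section~\ref{sec:alg} describes DIVBAR-E, Section~\ref{sec:perf} analyzes it, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendices.

\section{Network Model}
\label{sec:model}

The network has a set $\cN$ of $N$ nodes, one of which, $d$, is the destination of all traffic. Each node $n\ne d$ is heard by a set $\cK_n$ of at most $\Delta$ other nodes, and has a directed path to $d$. A timeslot $\tau=0,1,\ldots$ consists of $\ell$ complex symbols. Node $n$ sends $X_n(\tau)\in\mathbb{C}^\ell$ with $\|X_n(\tau)\|^2\le\ell$. Each $k\in\cK_n$ observes, separately from its other incoming links,
\begin{equation}
Y_{nk}(\tau)=\sqrt{\gamma_{nk}(\tau)}\,X_n(\tau)+Z_{nk}(\tau).
\end{equation}
The array of SNRs $(\gamma_{nk}(\tau))$ is i.i.d.\ across timeslots, with any joint law within a timeslot. We write $R_{nk}=\log_2(1+\gamma_{nk})$ and assume $0<\E\{R_{nk}\}<\infty$ on every link. All rates are in bits per symbol.

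Given the SNRs, the noise samples are standard complex Gaussian and independent across symbols and transmitters. For the receivers of one transmitter we consider two models. With \emph{independent noise}, their samples are independent. With \emph{degraded noise}, the sample on a link of SNR $\gamma>0$ is $\sqrt{\gamma}\,\omega(1/\gamma)$, where $\omega$ is a standard complex Brownian motion drawn afresh for each symbol and transmitter; links of SNR zero carry independent noise. A weaker receiver then observes a noisier copy of the output of a stronger one. A statement that does not name a model holds in both.

The only outgoing channel of $d$ is the \emph{echo channel}, which carries $\rho\ell$ bits per timeslot reliably to all nodes. As in Ref.~\cite{FM}, reliable control channels carry short messages. These do not depend on the payload, and their length does not grow with $\ell$.

Packets of $\ell H_0$ bits arrive at each node $n\ne d$, at most $A_{\max}$ per timeslot, i.i.d.\ across timeslots and independently of the channels. The input rate $\lambda_n$ is $H_0$ times the mean number of arrivals. We put $\lambda_d=0$ and $\lambda(S)=\sum_{n\in S}\lambda_n$. A policy is \emph{rate stable} if the data of each node $n$ is delivered at long-run rate $\lambda_n$ with probability 1.

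\subsection{Routing Policies and Codes}

Routing policies are analyzed under the capacity-achieving code idealization of Ref.~\cite{FM}: a receiver decodes a message once the mutual information it has collected exceeds the number of message bits that it does not know. In an \emph{MIA policy}, each node sends in each timeslot coded symbols of at most one packet that it holds, and a node decodes a packet when its rates $R_{nk}(\tau)$ from those transmissions add up to $H_0$. The decisions may depend on the whole past of the network, nothing has to be erased, and any number of copies may be kept. Let $\Lambda_\MIA$ be the closure of the set of rate vectors for which some MIA policy, with some $H_0$, is rate stable.

Our capacity statements do not use this idealization. A \emph{code} runs for $T$ timeslots, and node $n$ has an independent uniform message $W_n$ of $\lfloor\ell T\lambda_n\rfloor$ bits. Let $W=(W_n)$. Let $G$ consist of all the SNRs of the $T$ timeslots, together with any common randomness. To make the converse as strong as possible, every node is given $G$ in advance. Each transmitted symbol or echo bit is a function of $G$, the sender's message, and what the sender has received earlier, including the echo. The whole echo is a string $\Pi$ of $\lfloor\rho\ell T\rfloor$ bits. The Shannon capacity region $\Lambda_{\rm all}(\rho)$ is the closure of the set of rate vectors for which $d$ recovers $W$ with error probability tending to zero, along some sequence of codes with $\ell T\to\infty$. Both $\ell$ and $T$ may grow.

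A code is \emph{decode-and-forward} (DF) with failure probability $\xi$ if there are admissible \emph{nominal} signals $\bar X_n$ and $\bar\Pi$, which are functions of $(W,G)$ alone, such that
\begin{equation}
\Pr\{X_n=\bar X_n\text{ for all }n,\ \Pi=\bar\Pi,\text{ and $d$ recovers }W\}\ge1-\xi .
\label{eq:df}
\end{equation}
In words, no node forwards noise. The class includes partial decoding, superposition coding, network coding and accumulation over any number of hops. It excludes amplifying or quantizing a received signal. We define $\Lambda_\DF(\rho)$ like $\Lambda_{\rm all}(\rho)$, using DF codes with $\xi\to0$.

\subsection{Timing in One Timeslot and Queuing Dynamics}

Our algorithm cuts each packet into \emph{cells} of $\eta\ell$ bits, where $H_0/\eta$ is an integer. On arrival, each cell receives an independent uniform \emph{rank} in $\{1,\ldots,M\}$. A cell is \emph{published} when $d$ echoes it. Until then it is owned by exactly one node, possibly $d$. It is \emph{open} if its owner has decoded it, and \emph{locked} if its owner holds only a noisy signal that contains it. Open and locked cells correspond to the compact and partial packet queues of Ref.~\cite{FM}.

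A timeslot consists of an exchange of backlogs, a data transmission, a report from each receiver, and an instruction that assigns ownership. Let $C_n^{(i)}(\tau)$ and $P_n^{(i)}(\tau)$ be the numbers of open and locked cells of rank $i$ owned by $n$ at the start of timeslot $\tau$, and let $Q_n^{(i)}=C_n^{(i)}+P_n^{(i)}$. The network starts empty, and
\begin{equation}
Q_n^{(i)}(\tau+1)=Q_n^{(i)}(\tau)-\sum_k b_{nk}^{(i)}(\tau)+\sum_k b_{kn}^{(i)}(\tau)+a_n^{(i)}(\tau),
\label{eq:queue}
\end{equation}
where $a_n^{(i)}$ counts arrivals and $b_{nk}^{(i)}$ counts cells handed from $n$ to $k$. Publication is treated as a hand-over to a fictitious node $\star\notin\cN$, with
\[
\cK_d=\{\star\},\qquad R_{d\star}=\rho,\qquad Q_\star^{(i)}=0 .
\]
A node hands over at most one cell of each rank per timeslot. We put $A=N+A_{\max}H_0/\eta$. Even if one extra cell is injected at each node in each timeslot, $A$ bounds both the arrivals at a node and the number of cells of one rank that enter it in a timeslot.

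\section{Network Capacity Region with Echo}
\label{sec:region}

We begin with a network form of the familiar fact that only the marginals of a broadcast channel matter \cite{Sato}.

\begin{lemma}
\label{lem:marg}
A DF code with failure probability $\xi$ in one noise model has failure probability at most $N\xi$ in the other. Hence $\Lambda_\DF(\rho)$ is the same in both models.
\end{lemma}
\begin{proof}
Define the nominal outputs $\bar Y_{nk}=\sqrt{\gamma_{nk}}\bar X_n+Z_{nk}$. For $k\ne d$, let $\mathcal A_k$ be the event that the encoder of $k$ produces $\bar X_k$ when it is fed $W_k$, $G$, $\bar\Pi$ and the nominal outputs of its incoming links. Let $\mathcal A_d$ be the event that $d$, fed $G$ and its nominal outputs, produces $\bar\Pi$ and $W$. By induction over the symbols, the event in (\ref{eq:df}) equals $\bigcap_k\mathcal A_k$. The event $\mathcal A_k$ depends only on $W$, $G$ and the noise on the links into $k$, whose joint law is the same in both models. So $\Pr\{\mathcal A_k^c\}\le\xi$ in both, and the union bound finishes the proof.
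\end{proof}

\subsection{The network capacity region}

For $S\subseteq\cN$, define
\begin{equation}
f(S)=\sum_{n\in S}\E\Big\{\max_{k\in\cK_n\setminus S}R_{nk}\Big\},
\end{equation}
where an empty maximum is zero. Let
\[
\Lambda^*=\{\lambda\ge0:\ \lambda(S)\le f(S)\text{ for all }S\subseteq\cN\setminus\{d\}\},\qquad
\Lambda^*(\rho)=\{\lambda\in\Lambda^*:\ \lambda(\cN)\le\rho\}.
\]
The two regions coincide when $\rho\ge\rho_0$, where $\rho_0=f(\cN\setminus\{d\})$ is the total ergodic capacity of the links into $d$.

\begin{thm}
\label{thm:cap}
For every network of Section~\ref{sec:model} and every $\rho\ge0$:
\begin{enumerate}
\item[(a)] $\Lambda^*(\rho)\subseteq\Lambda_\DF(\rho)\subseteq\Lambda^*$. In particular, $\Lambda_\DF(\rho)=\Lambda^*$ if $\rho\ge\rho_0$. The first inclusion is achieved by codes in which no transmitter knows a current or future SNR.
\item[(b)] With degraded noise, $\Lambda_{\rm all}(\rho)\subseteq\Lambda^*$. So $\Lambda^*$ is the Shannon capacity region if $\rho\ge\rho_0$.
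\item[(c)] With independent noise, $\Lambda_{\rm all}(\rho)$ is contained in the region $\Lambda^*$ of the same network with all SNRs multiplied by $\Delta$.
\end{enumerate}
\end{thm}

The outer bounds are cut-set arguments and are proved in Appendix~\ref{app:nec}. The main content is the inner bound, which is derived from DIVBAR-E in Appendix~\ref{app:suf}. Note that the maximum in $f$ is inside the expectation and is taken separately for each cut. A transmitter that does not know its channels thus serves every cut as well as if it always addressed the best receiver across that cut.

The result does not depend on the channels being Gaussian.

\begin{corollary}
\label{cor:dm}
Let each node $n\ne d$ have a physically degraded discrete memoryless broadcast channel with finite input alphabet $\mathcal X_n$, the channels of different nodes being independent and non-interfering. If $\rho\ge\sum_n\log_2|\mathcal X_n|$, the Shannon capacity region consists of all $\lambda\ge0$ for which there are input laws $(p_n)$ such that
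\[
\lambda(S)\le\sum_{n\in S}\ \max_{k\in\cK_n\setminus S}I(X_n;Y_{nk})\quad\text{for all }S\subseteq\cN\setminus\{d\}.
\]
\end{corollary}

The proof is at the end of Appendix~\ref{app:suf}. Without the echo, this cut-set formula already fails for the four-node network of Ref.~\cite{KU}.

\subsection{Network capacity region: echo versus no echo}

For a network with a single source $s$, let $\lambda^*=\min\{f(S):s\in S,\ d\notin S\}$. Let $\lambda_\DF(\rho)$ and $\lambda_\MIA$ be the largest rates of $s$ in $\Lambda_\DF(\rho)$ and $\Lambda_\MIA$.

\begin{thm}
\label{thm:echo}
(a) For infinitely many $N$, there is a single-source network of $N$ nodes with independent Rayleigh fading links in which, for every $\rho\ge0$,
\begin{equation}
\min\{\rho,\lambda^*\}\le\lambda_\DF(\rho)\le\rho+\frac{24\lambda^*}{\ln N}.
\label{eq:echo}
\end{equation}
(b) In every single-source network, $\lambda_\DF(0)\ge\lambda^*/(2\ln(2N))$.
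\end{thm}

The proof is in Appendix~\ref{app:echo}. In the networks of part (a), a DF code cannot approach $\lambda^*$ with acknowledgments and channel knowledge alone. It needs an echo rate of at least $(1-o(1))\lambda^*$. Part (b), whose code uses its knowledge of the SNRs, shows that $\log N$ is the right order for the largest gain.

\begin{thm}
\label{thm:mia}
In every network, $\Lambda_\MIA\subseteq\Lambda^*$. In the Rayleigh networks of Theorem~\ref{thm:echo}(a), $\lambda_\MIA\le24\lambda^*/\ln N$. For every $N\ge5$, there is a two-hop network of $N$ nodes, with independent links and a suitable fading law, in which $\lambda_\MIA\le16\lambda^*/(N-2)$.
\end{thm}

The proof is in Appendix~\ref{app:mia}. These examples are asymptotic, and their constants are not optimized.

\section{Diversity Backpressure Routing Algorithm with Echo}
\label{sec:alg}

\subsection{Diversity Backpressure Routing with Echo (DIVBAR-E)}

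Besides $\eta$ and $M$, the algorithm has a window length $m$ and a margin $\delta>0$. Put $M'=M+m-1$. The \emph{level} of a link is
\begin{equation}
L_{nk}(\tau)=\big|\{y\in\{1,\ldots,m\}:\ y\eta<R_{nk}(\tau)\}\big|,
\end{equation}
which is the number of unknown cells that the receiver can resolve from one codeword. In timeslot $\tau$, each node $n\in\cN$ takes the following steps.
\begin{enumerate}
\item It obtains the backlogs of its neighbors. A neighbor $k$ is \emph{eligible} for rank $i$ if
\begin{equation}
C_n^{(i)}(\tau)>(1+\delta)\big(Q_k^{(i)}(\tau)+A\big).
\label{eq:elig}
\end{equation}
\item For each rank that has an eligible neighbor, it \emph{nominates} the open cell of that rank that entered $n$ last. A cell enters a node when it arrives or is handed over, whether or not it is then locked. Ties are broken arbitrarily.
\item It draws $J_n(\tau)$ uniformly from $\{1,\ldots,M'\}$. For $y=1,\ldots,m$, it fills position $y$ with the nominated cell of rank $J_n(\tau)-y+1$, or with zeros if there is no such cell. It encodes all $m$ positions into one codeword and transmits it. The destination instead echoes the cells in positions $1,\ldots,L_{d\star}$.
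\item Each neighbor $k$ reports $L_{nk}(\tau)$.
\item The cell in position $y$, of rank $i$, is handed to the neighbor with the smallest $Q_k^{(i)}(\tau)$ among those that are eligible for rank $i$ and have $L_{nk}(\tau)\ge y$. If there is none, the cell stays at $n$.
\item A neighbor $k\ne\star$ that is handed a cell stores $Y_{nk}(\tau)$. It is told the identifiers of the cells in the positions $y>L_{nk}(\tau)$. These cells are the \emph{keys} of the stored signal.
\item At the end of the timeslot, each node decodes every stored signal whose keys have all been published. The cells that it was handed with that signal become open.
\end{enumerate}

Step 7 obeys the decoding rule, because at most $L_{nk}\eta\ell<R_{nk}\ell$ bits are unknown once the keys are published. The codeword rate $m\eta$ may be far above the capacity of every link, so that no neighbor can decode at once. By step 3, \emph{every key of a locked cell has a lower rank than that cell}. In particular, a cell of rank 1 never waits. No step uses the fading law or the input rates.

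\subsection{DIVBAR-E with Renewal}

Because of step 2, a few cells may remain in the network forever. The version \emph{with renewal} clears all queues and stored signals after every frame of $T$ timeslots. Each source keeps copies of its own cells, and at the end of a frame it moves those that were cleared to a \emph{return queue}. In every timeslot, each node $n\ne d$ injects one extra cell with a fresh uniform rank. The cell comes from the return queue if that is nonempty, and is a dummy otherwise. Dummies are routed like all other cells, but are not returned.

\section{Performance Analysis}
\label{sec:perf}

Suppose that $\lambda+\varepsilon\mathbf 1\in\Lambda^*(\rho)$ for some $\varepsilon>0$, where $\mathbf 1$ has a one for each $n\ne d$. Choose the constants so that
\begin{gather}
2N\eta+\sum_{n\in\cN}\E\Big\{\big(\max_{k\in\cK_n}R_{nk}-m\eta\big)^+\Big\}+\frac{m\rho}{M}\le\frac\varepsilon2,
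\label{eq:par1}\\
p\triangleq\frac1{M'}\min_{n\in\cN,\,k\in\cK_n}\Pr\{R_{nk}>\eta\}>0,\qquad
\delta\le\min\Big\{1,\frac\sigma2\Big\},\quad\text{where }\sigma\triangleq\frac{\varepsilon}{2N\eta M'}.
\label{eq:par2}
\end{gather}
This is always possible: take $\eta$ small, then $m$ large, then $M$ large, and then $\delta$ small. The same choice serves all $\lambda$ with slack $\varepsilon$.

The next two lemmas hold with or without the extra injected cell, as long as no clearing has taken place. Write $Q^{(i)}=\sum_nQ_n^{(i)}$, $P^{(i)}=\sum_nP_n^{(i)}$ and $\Psi^{(i)}=\sum_n(Q_n^{(i)})^2$. Let $\mathcal F_\tau$ be the history before timeslot $\tau$. The first lemma shows that each rank has a negative Lyapunov drift of its own, apart from a term for its locked cells.

\begin{lemma}
\label{lem:drift}
With $B=NA^2+4NA$, every rank $i$ satisfies
\[
\E\{\Psi^{(i)}(\tau+1)-\Psi^{(i)}(\tau)\mid\mathcal F_\tau\}\le B+2P^{(i)}(\tau)-\sigma Q^{(i)}(\tau).
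\]
\end{lemma}

The second lemma bounds the locked cells by the backlog of the lower ranks. A cell is a potential key of every codeword in which it has been sent, so a cell that wandered for long could lock very many others. The order of service in step 2 and the margin $\delta$ prevent this.

\begin{lemma}
\label{lem:lock}
For $t\ge1$, let $\nu_t=1+\log_{1+\delta}(At)$ and $K_t=\frac2p\ln\big(2^{\nu_t}(NAt)^2\big)$. For every rank $i$ and every $\tau\le t$,
\[
\E\{P^{(i)}(\tau)\}\le1+K_t\sum_{j<i}\E\{Q^{(j)}(\tau)\}.
\]
\end{lemma}

The lemmas are proved in Appendices~\ref{app:drift} and~\ref{app:lock}. Since $K_t=O(\log t)$, each rank costs only a logarithmic factor, which gives the following theorem.

\begin{thm}
\label{thm:alg}
Let $\lambda+\varepsilon\mathbf 1\in\Lambda^*(\rho)$, let (\ref{eq:par1}) and (\ref{eq:par2}) hold, and assume the decoding rule of Section~\ref{sec:model}.
\begin{enumerate}
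\item[(a)] DIVBAR-E is rate stable, and its total backlog $Q(t)=\sum_iQ^{(i)}(t)$ satisfies
\begin{equation}
\E\{Q(t)^2\}\le NM^2(B+2)\Big(1+\frac{2K_t}\sigma\Big)^{M-1}t .
\label{eq:second}
\end{equation}
\item[(b)] Let $T$ be such that the right side of (\ref{eq:second}) at $t=T$ is at most $T^2/4$, which holds for all large $T$. Under DIVBAR-E with renewal, the number $U(\tau)$ of exogenous cells that have arrived and have not been published satisfies
\[
\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\E\{U(\tau)\}\le N(A+2)T .
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:alg}.

\section{Conclusions}
\label{sec:conc}

We considered interference-free fading networks with one destination that can echo the traffic it receives. The echo turns stored partial information into data that a relay can forward. The decode-and-forward capacity is then given by a cut formula, does not depend on advance channel knowledge, and is achieved by a local backpressure algorithm. With degraded receivers it is the Shannon capacity. We have not determined the capacity for a slow echo, for several destinations, or for unrestricted codes with independent noise. It is also open whether the cut bound can be approached with a backlog polynomial in $N$ and $1/\varepsilon$.

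\appendices

\section{Proof of the necessity part of Theorem \ref{thm:cap}}
\label{app:nec}

Fix $S\subseteq\cN\setminus\{d\}$ and a sequence of codes with vanishing error probability. Index the symbols by $j=1,\ldots,\ell T$. Let $O_{n,j}$ be the outputs at symbol $j$ of the links from $n\in S$ to nodes outside $S$, and let $O_j=(O_{n,j})_{n\in S}$. Let $\Theta$ consist of $G$, the messages of the nodes outside $S$, and all the noise on links whose transmitter is outside $S$. Then $\Theta$ is independent of $W_S=(W_n)_{n\in S}$. Everything sent or decided outside $S$, including the echo, is a function of $\Theta$ and the $O_j$. By Fano's inequality,
\begin{align}
\ell T\lambda(S)-o(\ell T)&\le\sum_jI(W_S;O_j\mid\Theta,O_1,\ldots,O_{j-1})\nonumber\\
&\le\sum_jI\big((X_{n,j})_{n\in S};O_j\mid G\big)\le\sum_{n\in S}\sum_jI(X_{n,j};O_{n,j}\mid G).
\label{eq:cut}
\end{align}
The second inequality holds because, given $G$ and the current inputs of $S$, $O_j$ is independent of $(W_S,\Theta,O_1,\ldots,O_{j-1})$. The third holds because the channels of different transmitters are independent given $G$.

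Given $G$, the channel from $X_{n,j}$ to $O_{n,j}$ is equivalent to a scalar Gaussian channel. Its SNR is $\max_{k\in\cK_n\setminus S}\gamma_{nk}$ with degraded noise. With independent noise it is $\sum_{k\in\cK_n\setminus S}\gamma_{nk}$, which is at most $\Delta$ times as large. By the power limit and concavity, the $\ell$ terms of one timeslot contribute at most $\ell\,\E\{\log_2(1+\mathrm{SNR})\}$. This proves (b) and (c). The inclusion $\Lambda_\DF(\rho)\subseteq\Lambda^*$ follows from (b) and Lemma~\ref{lem:marg}.

\section{Proof of the sufficiency part of Theorem \ref{thm:cap}, and of Corollary \ref{cor:dm}}
\label{app:suf}

We use Theorem~\ref{thm:alg}(a), whose proof does not depend on this appendix. The case $\rho=0$ is trivial, so let $\rho>0$. Every node has a path to $d$, so $f(S)>0$ for all nonempty $S$. It therefore suffices to achieve $\theta\lambda$ whenever $\lambda+\varepsilon\mathbf 1\in\Lambda^*(\rho)$ and $\theta<1$.

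Run DIVBAR-E on simulated arrivals of rate $\lambda$, and fix $\xi>0$. By rate stability, for all large $T$ the following has probability at least $1-\xi$: for every $n$, at least $\kappa_n=\lceil\theta\lambda_nT/\eta\rceil$ cells of node $n$ are published within $T$ timeslots. Fix such a $T$, and let $\ell\to\infty$. Node $n$ encodes its message with a Reed--Solomon code of length $AT$ and dimension $\kappa_n$ over the field with $2^{\lfloor\eta\ell\rfloor}$ elements. It uses the code symbols as the contents of its successive cells. Any $\kappa_n$ of them determine the message, whose rate tends to at least $\theta\lambda_n$.

For each node and timeslot, draw an independent codebook of $2^{m\lfloor\eta\ell\rfloor}$ independent codewords, uniform on the sphere $\|x\|^2=\ell$. All these random choices are part of $G$. The movement of the cells depends only on the SNRs, the simulated arrivals, the ranks and the $J_n(\tau)$. It does not depend on the messages, the codebooks or the noise. The signals of an error-free run are therefore functions of $(W,G)$, and we take them as the nominal signals.

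Condition on the messages and on the variables that determine the movement. An error-free run has at most $N^2T$ decoding steps. In each of them, a receiver chooses among at most $2^{L_{nk}\eta\ell}$ independent random codewords, with $L_{nk}\eta<R_{nk}$. Such codes have vanishing average error probability on a Gaussian channel at every rate below capacity \cite{Shannon}. The actual run agrees with the error-free run up to the first error. By the union bound and bounded convergence, the failure probability is at most $2\xi$ for large $\ell$. Hence $\theta\lambda\in\Lambda_\DF(\rho)$. The transmitters use only past reports, as claimed.

\emph{Proof of Corollary \ref{cor:dm}.} Inequality (\ref{eq:cut}) holds unchanged. By degradedness, $O_{n,j}$ can be replaced by the output of the strongest receiver of $n$ outside $S$. Let $p_n$ be the law of $X_{n,j}$, averaged over $j$ and $G$. Mutual information is concave in the input law, so the stated inequalities hold up to $o(1)$ for these $p_n$, simultaneously for all $S$. A convergent subsequence of $(p_n)$ gives the converse, and compactness also shows that the stated region is closed.

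For achievability, fix $(p_n)$ and put $R_{nk}=I(X_n;Y_{nk})$. Delete the links of rate zero, and then the set $D$ of nodes that have no path to $d$. Since $f(D)=0$, these nodes have no traffic. The value of a cut $S$ in the reduced network is $f(S\cup D)\ge\lambda(S)$. Also $\lambda(\cN)\le\rho$. The analysis of DIVBAR-E uses the channels only through the $R_{nk}$, so the construction above applies with codewords drawn i.i.d.\ from $p_n$.

\section{Proof of Theorem \ref{thm:echo}}
\label{app:echo}

\subsection{The network and its minimum cut}

Let $q\ge2$ and $h_q=\sum_{j=1}^q1/j$. The network has a source $s$, main nodes $v_1,\ldots,v_{2q}$ and the destination. We write $v_x=d$ for $x>2q$. The source is heard by $v_1,\ldots,v_q$. For each $i\le2q$ and $j\le q$, node $v_i$ has $q$ relays of \emph{offset} $j$. Such a relay hears only $v_i$, with mean SNR $\gamma/j$, and is heard only by $v_{i+j}$. There are no other links, and all SNRs are independent exponential variables. Thus $N=2q^3+2q+2\le4q^3$. Since $h_q>\ln q+\frac12$, we have $\ln N\le3h_q$.

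Put $\Gamma=\frac12\gamma h_q^2\log_2e$. The links that leave $s$ or a relay are called \emph{strong}, and their mean SNR is chosen so that $\E\{R\}\ge\Gamma$. The maximum of $q$ independent exponentials of mean $\gamma/j$ has mean $\gamma h_q/j$. We take $\gamma$ so small that, for each $j\le q$, the expected largest rate among the $q$ relays of offset $j$ is at least $\frac12(\gamma h_q/j)\log_2e$.

Let $s\in S$ and $d\notin S$. If a strong link leaves $S$, then $f(S)\ge\Gamma$. Otherwise $v_1,\ldots,v_q\in S$, and the first index $x$ with $v_x\notin S$ satisfies $q<x\le2q+1$. For each $j\le q$, node $v_{x-j}$ is in $S$, and its relays of offset $j$ are outside $S$ because they have strong links to $v_x$. Summing over $j$ gives $f(S)\ge\Gamma$ again. Hence $\lambda^*\ge\Gamma$. Since $h_{q^2}\le2h_q$,
\begin{equation}
2\gamma h_{q^2}\log_2e\le\frac{8\Gamma}{h_q}\le\frac{24\lambda^*}{\ln N}.
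\label{eq:const}
\end{equation}

\subsection{Upper bounding the rate of DF codes}

The lower bound in (\ref{eq:echo}) is Theorem~\ref{thm:cap}(a). For the upper bound, take DF codes of rate $\lambda$ with $\xi\to0$. By Lemma~\ref{lem:marg} we may assume independent noise. Let $V_u$ be the nominal signal of relay $u$ over all $T$ timeslots. Given $G$, it takes at most $2^{\ell T\lambda}$ values. Let $V_{i,>a}$ be the collection of these signals over the relays of $v_i$ with offset greater than $a$.

Fix $x\in\{q,\ldots,2q\}$. Consider the nodes $v_y$ with $y>x$, including $d$, together with their relays. The only links that enter this set come from relays of some $v_i$, $i\le x$, with offset greater than $x-i$. The echo originates inside the set. So $W$ can be estimated, with error probability at most $\xi$, from $(V_{i,>x-i})_{i\le x}$, $G$ and the noise. The noise is independent of $(W,G)$, and hence Fano's inequality gives $H(W\mid(V_{i,>x-i})_{i\le x},G)=o(\ell T)$. Since $H(\bar\Pi)\le\rho\ell T$,
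\[
\ell T(\lambda-\rho)\le\sum_{i\le x}H(V_{i,>x-i}\mid\bar\Pi,G)+o(\ell T).
\]
Summing over $x$ yields
\begin{equation}
(q+1)\ell T(\lambda-\rho)\le\sum_{i=1}^{2q}\Sigma_i+o(\ell T),\qquad
\Sigma_i\triangleq\sum_{a=0}^{q-1}H(V_{i,>a}\mid\bar\Pi,G).
\label{eq:sumcuts}
\end{equation}

Fix $i$, and number the relays of $v_i$ so that their offsets satisfy $w_1\ge\cdots\ge w_{q^2}$. Let $\gamma_k(\tau)$ and $\bar Y_k$ be the SNR and the nominal output of relay $k$. The relay computes $V_k$ from $(\bar Y_k,\bar\Pi,G)$ with error probability at most $\xi$. The chain rule and Fano's inequality give
\begin{equation}
\Sigma_i=\sum_kw_kH(V_k\mid V_{<k},\bar\Pi,G)\le\sum_kw_kI(V_k;\bar Y_k\mid V_{<k},\bar\Pi,G)+o(\ell T).
\label{eq:sigma}
\end{equation}
Let $\mu_i(\tau)=\max_kw_k\gamma_k(\tau)$. This is the maximum of $q^2$ independent exponentials of mean $\gamma$, so its mean is $\gamma h_{q^2}$. Let $\tilde X=(\sqrt{\mu_i(\tau)}\,\bar X_{v_i}(\tau))_{\tau<T}$, let $Z$ be independent standard Gaussian noise, and define
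\[
F_k(z)=I\big(\tilde X;\sqrt z\,\tilde X+Z\mid V_{\le k},\bar\Pi,G\big).
\]
Because $\gamma_k(\tau)\le\mu_i(\tau)/w_k$, the output $\bar Y_k$ can be simulated from $\tilde X/\sqrt{w_k}+Z$ and $G$. So the $k$th mutual information in (\ref{eq:sigma}) is at most
\[
I\big(V_k;\tilde X/\sqrt{w_k}+Z\mid V_{<k},\bar\Pi,G\big)=F_{k-1}(1/w_k)-F_k(1/w_k).
\]
For any input vector of finite power, the derivative of the mutual information of a Gaussian channel with respect to the SNR is a constant times the minimum mean-square error \cite{GSV}, which is nonincreasing in the SNR. Thus $F_k$ is concave with $F_k(0)=0$, and $wF_k(1/w)$ is nondecreasing in $w$. In particular, $w_{k+1}F_k(1/w_{k+1})\le w_kF_k(1/w_k)$. The sum therefore telescopes:
\[
\Sigma_i-o(\ell T)\le w_1F_0(1/w_1)\le\E\{\|\tilde X\|^2\}\log_2e\le\ell T\gamma h_{q^2}\log_2e .
\]
With (\ref{eq:sumcuts}), this gives $\lambda-\rho\le2\gamma h_{q^2}\log_2e$. Now (\ref{eq:const}) proves part (a).

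\subsection{Lower bounding the rate without echo}

Let each node choose one neighbor in each timeslot, as a randomized function of the current SNRs, and send to it at the link capacity. The closure $\mathcal B$ of the set of resulting average link rates $(r_{nk})$ is compact and convex. Routing over these links is a DF scheme without echo. It achieves the maximum flow \cite{NMR}, which equals $\min_\phi\sum_{n,k}r_{nk}(\phi_n-\phi_k)^+$, taken over $\phi\in[0,1]^{\cN}$ with $\phi_s=1$ and $\phi_d=0$. The sum is linear in $r$ and convex in $\phi$. By the minimax theorem, there is a $\phi$ with
\[
\lambda_\DF(0)\ge\sum_{n\ne d}\alpha_n,\qquad\alpha_n=\E\Big\{\max_{k\in\cK_n}(\phi_n-\phi_k)^+R_{nk}\Big\}.
\]
For $x\in(0,1)$, the set $S_x=\{n:\phi_n>x\}$ contains $s$ and not $d$. Hence $\lambda^*\le f(S_x)\le\sum_{n\in S_x}\alpha_n/(\phi_n-x)$. Integrate over the $x$ that lie in none of the intervals $(\phi_n-\frac1{2N},\phi_n)$. These have measure at least $1/2$, so $\lambda^*/2\le\ln(2N)\sum_n\alpha_n$. This proves part (b).

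\section{Proof of Theorem \ref{thm:mia}}
\label{app:mia}

\subsection{Inclusion}
Let $d\notin S$. For each delivered packet that originated in $S$, consider a first node outside $S$ to decode it. That node collected at least $H_0$ from transmitters in $S$. Each transmission serves one packet, so $H_0$ times the number of such packets by time $t$ is at most $\sum_{\tau<t}\sum_{n\in S}\max_{k\in\cK_n\setminus S}R_{nk}(\tau)$. The law of large numbers gives $\lambda(S)\le f(S)$.

\subsection{Rayleigh fading}
In the network of Appendix~\ref{app:echo}, fix a packet. Let $j_i$ be the largest offset of a relay of $v_i$ that has decoded it, or $0$ if there is none. If the packet is delivered, the intervals $[i,i+j_i)$ cover $\{q,\ldots,2q\}$, so $\sum_ij_i\ge q+1$. Moreover, $j_iH_0$ is at most the sum of $\mu_i(\tau)\log_2e$ over the timeslots in which $v_i$ sent the packet. Summing over the packets and using the law of large numbers gives $(q+1)\lambda_\MIA\le2q\gamma h_{q^2}\log_2e$. Now apply (\ref{eq:const}).

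\subsection{A linear gap}
Let the source be heard by $\Delta=N-2\ge3$ relays, each of which is heard only by $d$, at constant rate $\Delta$. Put $b=4\Delta$. The rates from the source are independent. Each equals $b^j$ with probability $b^{-j}/\Delta$ for $j=1,\ldots,\Delta$, and is $0$ otherwise, so its mean is $1$. For each such link, all the others have rate $0$ with probability at least $1-1/(b-1)\ge1/2$. Hence $\E\{\max_kR_{sk}\}\ge\Delta/2$, and $\lambda^*\ge\Delta/2$.

Fix $H_0$ and an MIA policy, and put $\beta=2\ln\Delta/H_0$. For a packet of which relay $k$ has accumulated $I_k$, define
\[
\Phi=\min\Big\{\frac{H_0}2,\ \frac1\beta\ln\Big(\frac1\Delta\sum_ke^{\beta I_k}\Big)\Big\}.
\]
Initially $\Phi=0$, and $\Phi=H_0/2$ once some relay has decoded. Consider one transmission of the packet, given the past. Call a rate \emph{small} if $\beta R\le1$, and add the small rates first. By Jensen's inequality and $e^x\le1+2x$ on $[0,1]$, they raise $\Phi$ by at most $\beta^{-1}\ln(1+2\beta)\le2$ in expectation.

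Each large rate $R$ raises $\Phi$ by at most $\min\{R,H_0/2\}$. If $b^{j_0}$ is the smallest large value, then $H_0/2<b^{j_0}\ln\Delta$. So the large rates contribute, in expectation, at most
\[
\sum_{j\ge j_0}b^{-j}\min\{b^j,H_0/2\}\le1+\frac{\ln\Delta}{b-1}\le2 .
\]
The sum of $\Phi$ over all packets thus grows by at most $4$ per timeslot in expectation. At most $8t/H_0$ packets are therefore delivered in $t$ timeslots, in expectation. By Fatou's lemma, $\lambda_\MIA\le8\le16\lambda^*/\Delta$.

\section{Proof of Lemma \ref{lem:drift}}
\label{app:drift}

Fix $i$ and $\tau$, and omit them from the notation. Let $\lambda'_n\le\lambda_n+\eta$ be the injection rate at $n$, including the extra cell if there is one. Then $\E\{a_n\}=\lambda'_n/(\eta M)$.

\subsection{The erasure network seen by one rank}
If $y=J_n-i+1$ lies in $\{1,\ldots,m\}$, let $\Omega_n=\{k\in\cK_n:L_{nk}\ge y\}$. Otherwise let $\Omega_n=\emptyset$. This set is independent of $\mathcal F_\tau$. For every rank, each $y\in\{1,\ldots,m\}$ occurs with probability exactly $1/M'$. Hence, for $S\subseteq\cN$,
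\[
\Pr\{\Omega_n\not\subseteq S\}=\frac1{M'}\sum_{y=1}^m\Pr\Big\{\max_{k\in\cK_n\setminus S}L_{nk}\ge y\Big\}=\frac1{M'}\E\Big\{\max_{k\in\cK_n\setminus S}L_{nk}\Big\}.
\]
Every nonempty $S\subseteq\cN$ satisfies $f(S)\ge\lambda(S)+\varepsilon$. If $d\notin S$, this follows from the hypothesis on $\lambda$. If $d\in S$, then $f(S)\ge\rho\ge\lambda(\cN)+\varepsilon$. Next, $\eta L_{nk}\ge R_{nk}-\eta-(R_{nk}-m\eta)^+$. Finally, $\lambda'(S)\le\lambda(S)+N\eta\le\rho$, so $(M'/M)\lambda'(S)\le\lambda(S)+N\eta+m\rho/M$. Combining these facts with (\ref{eq:par1}), we get for every nonempty $S$
\begin{equation}
\sum_{n\in S}\big(\Pr\{\Omega_n\not\subseteq S\}-\E\{a_n\}\big)\ge\frac{\varepsilon}{2\eta M'}\ge\sigma|S| .
\label{eq:slack}
\end{equation}
For $x\ge0$, let $S_x=\{n\in\cN:Q_n>x\}$. Then $Q_n=\int_0^\infty1\{n\in S_x\}\,dx$ and, since $Q_\star=0$,
\[
\max_{k\in\Omega_n}(Q_n-Q_k)^+=\int_0^\infty1\{n\in S_x,\ \Omega_n\not\subseteq S_x\}\,dx .
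\]
Integrating (\ref{eq:slack}) with $S=S_x$ gives
\begin{equation}
\sum_n\E\Big\{\max_{k\in\Omega_n}(Q_n-Q_k)^+-Q_na_n\ \Big|\ \mathcal F_\tau\Big\}\ge\sigma\sum_nQ_n .
\label{eq:ideal}
\end{equation}

\subsection{The backpressure metric of DIVBAR-E}
Let $g_n=\sum_kb_{nk}(Q_n-Q_k)$. By (\ref{eq:elig}), $g_n\ge0$. We claim that
\begin{equation}
g_n\ge\max_{k\in\Omega_n}(Q_n-Q_k)^+-P_n-\delta Q_n-2A .
\label{eq:gain}
\end{equation}
This is clear if the maximum is zero. Otherwise let $k$ have the smallest backlog in $\Omega_n$, so that $Q_k<Q_n$. If $k$ is eligible, a cell is nominated, transmitted, and handed to a neighbor of backlog $Q_k$. Then $g_n=Q_n-Q_k$. If $k$ is not eligible, then $Q_n-P_n\le(1+\delta)(Q_k+A)\le Q_k+\delta Q_n+2A$, and the right side of (\ref{eq:gain}) is at most zero.

Each $Q_n$ changes by at most $A$ in a timeslot. Squaring (\ref{eq:queue}) and summing over $n$ gives
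\[
\Psi(\tau+1)-\Psi(\tau)\le NA^2+2\sum_n(Q_na_n-g_n).
\]
By (\ref{eq:ideal}) and (\ref{eq:gain}), the conditional expectation of the right side is at most $B+2\sum_nP_n-2(\sigma-\delta)\sum_nQ_n$. The lemma follows from $\delta\le\sigma/2$.

\section{Proof of Lemma \ref{lem:lock}}
\label{app:lock}

Throughout, we consider only the first $t$ timeslots.

\subsection{Bounding the hand-overs of a cell}
When a cell of rank $i$ enters node $n$ in timeslot $\tau$, give it the \emph{stamp} $Q_n^{(i)}(\tau+1)$. Stamps lie between $1$ and $At$. Suppose that the cell next leaves $n$ in timeslot $\tau'$, for a node $k\ne\star$. It was nominated, so all $C_n^{(i)}(\tau')$ open cells of its rank entered $n$ no later than timeslot $\tau$, and have stayed there since. They are all counted in its stamp, even if they were locked at that time. By (\ref{eq:elig}),
\[
\text{old stamp}\ \ge\ C_n^{(i)}(\tau')\ >\ (1+\delta)\big(Q_k^{(i)}(\tau')+A\big)\ \ge\ (1+\delta)\,Q_k^{(i)}(\tau'+1).
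\]
The last factor is the new stamp. So each such hand-over divides the stamp by more than $1+\delta$. Including its publication, a cell is handed over at most $\nu_t$ times.

\subsection{Bounding the transmissions of a cell}
Nominations and eligibility in timeslot $\tau$ are fixed before $J_n(\tau)$ and the SNRs are drawn. A nominated cell is handed over whenever it is put in position 1 and a given eligible neighbor has level at least 1. Given the past, this has probability at least $p$.

Label the cells by node, timeslot and order of arrival, so that there are at most $NAt$ labels. For a fixed label, let $\chi(\tau)$ and $\zeta(\tau)$ be the numbers of nominations and hand-overs before timeslot $\tau$. Then $2^{-\zeta(\tau)}(1-p/2)^{-\chi(\tau)}$ is a nonnegative supermartingale that starts at 1. Since $\zeta(t)\le\nu_t$, Markov's inequality gives
\[
\Pr\{\chi(t)>K_t\}\le2^{\nu_t}e^{-pK_t/2}=(NAt)^{-2}.
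\]
Only nominated cells are transmitted. So, outside an event of probability at most $1/(NAt)$, every cell appears in at most $K_t$ codewords.

\subsection{Counting the locked cells}
Suppose that this bound holds. A cell of rank $i$ that is locked at time $\tau$ was last handed over in a codeword with a key that is still unpublished. The key has a rank $j<i$, and is counted in $Q^{(j)}(\tau)$. It appears in at most $K_t$ codewords, each of which contains at most one cell of rank $i$. Hence $P^{(i)}(\tau)\le K_t\sum_{j<i}Q^{(j)}(\tau)$. On the exceptional event, $P^{(i)}(\tau)\le NAt$. Taking expectations proves the lemma.

\section{Proof of Theorem \ref{thm:alg}}
\label{app:alg}

\subsection{Rate stability}
Fix $t$, and let $u_i=\frac1t\sum_{\tau<t}\E\{Q^{(i)}(\tau)\}$. Summing Lemma~\ref{lem:drift} over $\tau<t$ and applying Lemma~\ref{lem:lock} gives
\begin{equation}
\frac1t\E\{\Psi^{(i)}(t)\}+\sigma u_i\le B+2+2K_t\sum_{j<i}u_j .
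\label{eq:rec}
\end{equation}
Put $r=2K_t/\sigma$. We show by induction on $i$ that the right side is at most $(B+2)(1+r)^{i-1}$. If this holds for all $j<i$, then $\sigma u_j\le(B+2)(1+r)^{j-1}$, and the right side of (\ref{eq:rec}) is at most
\[
(B+2)\Big(1+r\sum_{j<i}(1+r)^{j-1}\Big)=(B+2)(1+r)^{i-1}.
\]
The Cauchy--Schwarz inequality gives $Q(t)^2\le NM\sum_i\Psi^{(i)}(t)$, and (\ref{eq:second}) follows. Like the lemmas, it holds with or without the extra cells.

Since $K_t=O(\log t)$, the series $\sum_j\E\{Q(j^2)^2\}/j^4$ converges. So $Q(j^2)/j^2\to0$ with probability 1. The backlog grows by at most $NA$ per timeslot, and hence $Q(t)/t\to0$ with probability 1. At most $Q(t)$ packets are undelivered at time $t$, so the law of large numbers for the arrivals gives rate stability.

\subsection{Strong stability with renewal}
Every frame starts with an empty network, and dummy and returned cells are treated alike. So the backlogs $D_0,D_1,\ldots$ at the ends of the frames are i.i.d. By (\ref{eq:second}) and the choice of $T$, $\E\{D_j^2\}\le T^2/4$ and $\E\{D_j\}\le T/2$.

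Let $\Xi_n(j)$ be the length of the return queue of node $n$ at the start of frame $j$. It is independent of $D_j$, and
\[
\Xi_n(j+1)\le\max\{\Xi_n(j)-T,0\}+D_j .
\]
Squaring gives $\Xi_n(j+1)^2\le\Xi_n(j)^2+T^2+D_j^2-2\Xi_n(j)(T-D_j)$. Therefore
\[
\E\{\Xi_n(j+1)^2\}-\E\{\Xi_n(j)^2\}\le\tfrac54T^2-T\,\E\{\Xi_n(j)\}.
\]
Since $\Xi_n(0)=0$, the average of $\E\{\Xi_n(j)\}$ over any initial sequence of frames is at most $5T/4$. During frame $j$, we have $U(\tau)\le\sum_n\Xi_n(j)+NAT$. This proves part (b).

\end{document}
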